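# Rotate Once: Straight-Through Fine-Tuning of Activation-Quantized Two-Layer Linear Networks on Whitened Inputs Attains the Gaussian Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating activations before quantization-aware fine-tuning improves low-bit models, even though the trainable weights can often absorb the rotation. We explain this for two-layer linear networks with full-precision weights and deterministically rounded hidden activations. We assume whitened inputs, a large hidden layer no narrower than the input and output, a checkpoint of bounded condition number, large batches, and a much smaller step size in the first layer.

For Gaussian inputs and linear targets, one random rotation followed by straight-through training brings the loss arbitrarily close to an explicit water-filling value. This holds at every bit-width, the number of steps does not depend on the width, and no outlier channel forms along the way. When each channel's scale equals its standard deviation, no choice of weights and rotation beats this value. A full-batch variant with capped gradients attains the same excess loss on non-Gaussian data whose inputs are rarely close to parallel.

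We also give a $b$-bit task with one shared scale on which rotated training has loss $\tilde O(4^{-b})$ and the best rotation after full-precision fine-tuning has loss $\tilde\Theta(2^{-b})$. On the same task, unrotated training creates outliers and raises the loss to $\Omega(1)$.

## 1 Introduction

Four-bit activations are a main obstacle to cheap inference in large language models. A few outlier channels set the quantization range and leave little resolution for the rest. One remedy rotates the activations so that their energy is spread evenly (Ashkboos et al., 2024; Liu et al., 2024). Another trains through the quantizer with the straight-through estimator (STE) (Bengio et al., 2013).

The RoSTE algorithm of Wei et al. (2025) combines the two. Its goal is to minimize the fine-tuning loss jointly over weights and rotations. As implemented, it selects random Hadamard rotations once and then runs STE. The benefit is largest for coarse activations. On Pythia 6.9B and Qwen2.5 7B, it gains about 3 ROUGE points over STE with 4-bit activations and less than 0.2 with 8-bit activations.

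The accompanying theory does not explain this gain. It treats one layer with fixed features, and an interpolation assumption removes the activation error from the bound. Its estimate for random rotations also concerns a fixed vector, whereas trained weights depend on the rotation. This leaves three questions:

1. Does the procedure solve the joint problem?
2. Does a rotation drawn before training still suppress outliers afterwards?
3. Why is a rotation needed when the weights could learn it?

We answer them for two-layer linear networks with quantized hidden activations, under the restrictions listed in the abstract. STE amplifies the hidden directions to which the output is sensitive. In a random basis this lowers the loss to its optimum. In an aligned basis the same amplification produces outliers. Our contributions are as follows.

- **Global optimality.** On Gaussian data, one rotation followed by STE approaches an explicit value $\mathcal L_\star$ and keeps all channel variances nearly equal (Theorem 4.4). No network with per-channel calibrated scales has a smaller loss (Proposition 4.3).
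- **General data.** With a Haar rotation, per-token scales and capped full-batch gradients, the excess loss approaches $\mathcal L_\star$ under a fourth-moment condition on the inputs. Finite training sets and nonlinear labels are allowed (Theorem 4.6).
- **Separation.** On one Gaussian task with a shared scale, rotated STE retains about $b$ bits of precision, rotation after fine-tuning retains about $b/2$, and unrotated STE retains $O(1)$ (Theorem 5.1).

The main technical step is a dimension-free convergence rate for a nonconvex matrix flow, with no alignment between checkpoint and task (Proposition 4.5).

### 1.1 Related Works

Wei et al. (2025) and Counathe et al. (2026) bound the loss of STE by a quantization error measured along the trajectory. Yin et al. (2019) study descent and critical points with quantized activations. Ichikawa et al. (2025) derive high-dimensional STE dynamics for one linear layer. Eamaz (2026) proves exact fitting by wide networks with rounded activations, on an unbounded grid and with features that stay near initialization. In our setting the grid is finite, the features move by a constant amount, and the optimal loss is positive.

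The closest work is Shevchenko et al. (2023) on two-layer autoencoders. For isotropic Gaussian sources they determine the optimum. They prove that exact population gradients reach it when the hidden layer is no wider than the input. For general covariance they give an asymptotically tight water-filling bound for tied weights, with numerical evidence that training attains it. Kögler et al. (2024) study sparse sources. Proposition 4.3 uses the same Hermite expansion and needs no weight tying. Our convergence results concern STE, general spectra, and hidden layers at least as wide as the input.

Under additive noise models, the optimal transform is classical (Lee and Petersen, 1976; Mullis and Roberts, 1976). Chen et al. (2025) and Federici et al. (2026) construct related non-orthogonal transforms for language models. We show that STE learns the non-orthogonal part by itself under deterministic rounding, once it is given the rotation.

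## 2 Preliminary

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle U,V\rangle=\operatorname{tr}U^\top V$.

### 2.1 Activation Quantization

The network is $x\mapsto BQ(Ax)$, with $A\in\mathbb R^{d\times n}$ and $B\in\mathbb R^{m\times d}$. Inputs are whitened, so $\mathbb E[xx^\top]=I$. The hidden second moment $AA^\top$ may still have outliers. The norm $\sigma_i$ of row $i$ of $A$ is the root mean square of channel $i$.

Let $q$ be an odd, nondecreasing, nonconstant function with finitely many values. Examples are the sign and symmetric rounding with clipping. For $g\sim\mathcal N(0,1)$, define
$$\gamma=\mathbb E[g\,q(g)],\qquad \nu=\mathbb E[q(g)^2]-\gamma^2,\qquad \tau=\nu/\gamma^2 .$$
All three are positive. They are the gain, noise power and noise-to-signal ratio in the decomposition of Bussgang (1952).

The quantizer is $Q(h)_i=s_i\,q(h_i/s_i)$, with output zero when $s_i=0$. We consider three scales:

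- *per-channel*: $s_i=\sigma_i$;
- *per-tensor*: $s_i=\max_j\sigma_j$;
- *per-token*: $s_i=\|h\|/\sqrt d$, a root-mean-square scale as in Panferov et al. (2025).

### 2.2 Joint Optimization of Weights and Rotation

The loss is
$$\mathcal L(A,B)=\tfrac1d\,\mathbb E\|y-BQ(Ax)\|^2 .$$
The joint problem minimizes $\mathcal L(RA,BR^\top)$ over $A$, $B$ and orthogonal $R$. Its value is $\inf_{A,B}\mathcal L(A,B)$.

Let $M=\mathbb E[yx^\top]$ be the best linear predictor. Let $F=M^\top M$ have eigenvalues $\mu_1^2\ge\dots\ge\mu_n^2$, with $\mu_j\ge0$. For $M\neq0$, define the water level $\lambda>0$ and the value $\mathcal L_\star$ by
$$\frac{\tau}{d}\sum_j(\mu_j-\lambda)_+=\lambda,\qquad \mathcal L_\star=\frac1d\sum_j\mu_j\min\{\mu_j,\lambda\}. \tag{1}$$
In particular, $\mathcal L_\star\le\tau(\|M\|_*/d)^2$.

## 3 Analyzed Algorithm: RoSTE with One Rotation

We study RoSTE with one outer iteration and with the rotation always applied.

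**Algorithm 1.** The input is a checkpoint $(A_{\rm pt},B_{\rm pt})$ and step sizes $\alpha,\beta>0$.

1. Draw $R$. Set $A_0=RA_{\rm pt}$ and $B_0=B_{\rm pt}R^\top$.
2. For $k=0,1,\dots$, let $\hat{\mathbb E}$ average over a fresh batch of $N$ samples. Compute the STE descent directions
$$G_A=B_k^\top\hat{\mathbb E}\big[(y-B_kQ(A_kx))\,x^\top\big],\qquad G_B=\hat{\mathbb E}\big[(y-B_kQ(A_kx))\,Q(A_kx)^\top\big].$$
3. With $r_k=\|A_k+\alpha G_A\|_F/\sqrt d$, update
$$A_{k+1}=(A_k+\alpha G_A)/r_k,\qquad B_{k+1}=r_k(B_k+\beta G_B). \tag{2}$$

The factor $r_k$ does not change the network's output. It can be omitted if the step sizes are replaced by $\alpha\|A_k\|_F^2/d$ and $\beta d/\|A_k\|_F^2$. We call $t_k=\alpha k$ the training time.

The rotation is either Haar distributed or equal to $H\Pi\operatorname{Diag}(\epsilon)$. Here $H$ is an orthonormal Hadamard matrix, $\Pi$ is a uniform permutation, and $\epsilon$ is an independent uniform sign vector. RoSTE has no permutation. We add it because signs leave a diagonal covariance unchanged, and $H$ alone can then produce strongly correlated channels.

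## 4 Theoretical Guarantees

**Assumption 4.1 (Checkpoint and Task).** We have $m,n\le d$, $d\ge4$ and $\|A_{\rm pt}\|_F^2=d$. For some $\kappa\ge1$, the singular values of $A_{\rm pt}$ lie in $[1/\kappa,\kappa]$, and
$$\|B_{\rm pt}\|\le\kappa,\qquad \|\mathbb E[yy^\top]\|\le\kappa^2,\qquad \|M\|_F^2\ge d/\kappa^2 .$$

This implies $\|M\|\le\kappa$. The checkpoint need not be random or related to the task. Unless stated otherwise, $c,C>0$ denote constants that depend only on $q$ and $\kappa$.

**Assumption 4.2 (Gaussian Data).** $x\sim\mathcal N(0,I)$ and $y=Mx$.

**Proposition 4.3.** *Under Assumption 4.2 and the per-channel scale, $\mathcal L(A,B)\ge\mathcal L_\star$ for all $A$ and $B$. If $q=\operatorname{sign}$, this also holds for the per-tensor scale.*

The proof is in Appendix A. Our main result is that Algorithm 1 attains this bound.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and use the per-channel or per-tensor scale. There are $c,C>0$ with the following property. Suppose that $T\ge1$, $\beta\le c$ and*
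$$\omega:=\frac\alpha\beta+\sqrt{\frac dN}+\sqrt{\frac{\log d}{d}}\ \le\ c\,e^{-CT}.$$
*Then, with probability at least $1-1/d-2(T/\alpha)e^{-d}$,*
$$\max_{i,j}\big|(A_kA_k^\top-I)_{ij}\big|\le Ce^{CT}\omega\qquad\text{whenever } t_k\le T, \tag{3}$$
$$\big|\mathcal L(A_k,B_k)-\mathcal L_\star\big|\le C\,t_k^{-c}+Ce^{CT}\omega\qquad\text{whenever } 1\le t_k\le T. \tag{4}$$
*If $\mu_n\ge(1+1/\kappa)\lambda$, then $t_k^{-c}$ can be replaced by $e^{-ct_k}$.*

The proof is in Appendix C. For any fixed accuracy and all large $d$, the theorem needs a number of steps independent of $d$ and $O(d)$ samples in total. Under the last condition, taking $T$ to be a small multiple of $\log d$, $\alpha=\beta/\sqrt d$ and $N=d^2$ gives an error $O(d^{-c})$. Inequality (3) shows that outliers do not reappear during this time, although the iterates depend on $R$.

**What STE Learns.** The proof compares the iterates with a flow in which rounding acts as a gain $\gamma$ plus white noise of power $\nu$, and $B$ is always optimal. For a matrix $\bar A$, put
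$$X=\bar A^\top\bar A,\quad P=\tau(X+\tau I)^{-1},\quad D=PFP,\quad \bar D=\tfrac1d\operatorname{tr}(XD),\quad \ell(X)=\tfrac1d\operatorname{tr}(FP).$$
The flow is
$$\dot{\bar A}=\bar A\,(D-\bar DI),\qquad \bar A(0)=A_{\rm pt}. \tag{5}$$
This is a factored gradient flow, in the sense of Burer and Monteiro (2003), for the convex function $\ell$.

**Proposition 4.5.** *Under Assumption 4.1, the flow (5) exists for all $t\ge0$ and satisfies*
$$\operatorname{tr}X=d,\qquad \kappa^{-2}e^{-2\kappa^2t}I\preceq X\preceq CI,\qquad 0\le\ell(X)-\mathcal L_\star\le C(1+t)^{-c}.$$
*If $\mu_n\ge(1+1/\kappa)\lambda$, the last bound improves to $Ce^{-ct}$.*

The proof is in Appendix B. The difficulty is that $X$ and $F$ need not commute, while some eigenvalues of $X$ may tend to zero.

Appendix C shows that $A_k\approx R\bar A(t_k/(\gamma\tau))$, where $\bar A$ does not depend on $R$. Thus training optimizes $A^\top A$, while the rotation keeps $AA^\top$ entrywise close to the identity.

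**Beyond Gaussian Data.** For independent inputs $x,x'$, define
$$\chi=\frac1d\,\mathbb E\,\frac{\langle x,x'\rangle^4}{\|x\|^2\|x'\|^2},$$
with $0/0=0$. Gaussian inputs have $\chi\le3/d$. A whitened training set of $N$ points with equal norms and pairwise absolute cosines at most $\vartheta$ has $\chi\le\vartheta^2+d/N$. Let $\mathcal L_0=\frac1d\mathbb E\|y-Mx\|^2$ be the optimal loss without quantization.

**Theorem 4.6.** *There are $c,C,C_1>0$ with the following property. Run Algorithm 1 with a Haar rotation, the per-token scale and $\hat{\mathbb E}=\mathbb E$, and cap the singular values of $G_A$ and $G_B$ at $C_1$. Fix $T\ge1$, $\beta\le c$, $\alpha\le c\beta e^{-CT}$ and $k$ with $1\le t_k\le T$. Along any sequence of problems satisfying Assumption 4.1 with fixed $\kappa$, $d\to\infty$ and $\chi\to0$,*
$$\limsup\ \mathbb E_R\big|\mathcal L(A_k,B_k)-\mathcal L_0-\mathcal L_\star\big|\le C\,t_k^{-c}+Ce^{CT}\alpha/\beta .$$

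The proof is in Appendix D. The same rotation and the same data are used at every step. A particular non-Gaussian data set may admit a better network, so this theorem gives the value reached and does not claim optimality for that data set.

**Remark 4.7.** Wei et al. (2025) suggest that width can compensate for coarse activations. By (1), the total excess error $d\mathcal L_\star$ depends on the quantizer and the width only through $\tau/d$. Doubling the width is therefore worth exactly a halving of $\tau$, or about half a bit at high resolution.

**Remark 4.8.** An input second moment $\Sigma\succ0$ reduces to our setting if the first-layer direction is multiplied on the right by $\Sigma^{-1}$. The assumptions and the algorithm are then read in the variables $A\Sigma^{1/2}$ and $\Sigma^{-1/2}x$. We make no optimality claim without this preconditioning.

## 5 Comparison with Baselines

We compare the three pipelines on one task. Let $q$ round to the nearest multiple of $\delta$ in $[-2\sqrt b,2\sqrt b]$, where
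$$\delta=\frac{2\sqrt b}{2^{b-1}-1}.$$
This is a symmetric $b$-bit quantizer. We use the per-tensor scale.

**Theorem 5.1.** *There are absolute constants $c,C,b_0>0$ such that, for all $b\ge b_0$ and $d\ge\delta^{-3}$, some Gaussian task has the following properties. Its checkpoint is $A_{\rm pt}=I$, $B_{\rm pt}=M$, and Assumption 4.1 holds with $\kappa=C\delta^{-2}$.*

*(a) **Rotation, then STE.** We have $\mathcal L_\star\le C\delta^2$, and Theorem 4.4 applies.*

*(b) **Fine-tuning, then rotation.** The checkpoint has zero full-precision loss, so full-precision gradient training leaves it unchanged. Its quantized loss is at most $C\delta$. Moreover, $\mathcal L(RA_{\rm pt},B)\ge c\delta$ for every orthogonal $R$ and every $B$.*

*(c) **STE without rotation.** Run Algorithm 1 with $R=I$. Let $T\ge T_b:=\delta^{-1}\log(1/\delta)$, and let $\beta$, $\alpha/\beta$ and $d/N$ be small enough in terms of $b$ and $T$. With probability at least $1-2(T/\alpha)e^{-d}$, every iterate with $T_b\le t_k\le T$ has $\mathcal L(A_k,B_k)\ge c$. It also has $\lceil\delta^3d\rceil$ channels whose standard deviations exceed all the others by a factor of at least $1/(2\delta)$.*

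The proof is in Appendix E. In part (c), STE starts from an accurate model without outliers and makes it worse. The three losses have the same ranking as in the 4-bit Llama experiment of Wei et al. (2025), although we have not tested whether this mechanism operates there.

The example also shows a limit of choosing the rotation from the checkpoint's activation error. Here that error has the same expectation for every $R$, because the outliers appear only during training.

## 6 Conclusion

In the two-layer model studied here, one random rotation and STE solve the joint problem on Gaussian data with calibrated scales. With a shared scale, either ingredient alone can lose a factor exponential in the bit-width.

The results do not cover quantized weights, deep or nonlinear networks, bottlenecks, or the per-token min–max scale used in the RoSTE experiments. For multi-level quantizers with a shared scale, we do not prove that $\mathcal L_\star$ is a lower bound. Our constants are large, and Theorem 4.4 covers training times up to order $\log d$.

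## A Proof of Proposition 4.3

Define
$$Y=\tau\big(F^{1/2}/\lambda-I\big)_+,\qquad E_\star=\tau M(Y+\tau I)^{-1},\qquad U=E_\star/\lambda .$$
The matrix $E_\star$ has the singular vectors of $M$ and singular values $\min\{\mu_j,\lambda\}$. Hence $\|U\|\le1$, and (1) gives
$$\operatorname{tr}Y=d,\qquad \mathcal L_\star=\ell(Y)=\tfrac1d\langle M,E_\star\rangle=\tfrac1d\|E_\star\|_F^2+\lambda^2/\tau. \tag{6}$$
Using $\tau z^2\ge2\lambda z-\lambda^2/\tau$ and completing the square, we obtain for every matrix $Z$
$$\tfrac1d\|M-Z\|_F^2+\tau\big(\tfrac1d\langle U,Z\rangle\big)^2\ \ge\ \mathcal L_\star+\tfrac1d\|M-Z-E_\star\|_F^2. \tag{7}$$

In both cases of the proposition, the network has the form $\sum_{i\le d}w_i\,q(\langle a_i,x\rangle)$ with unit vectors $a_i$. Expand $q=\sum_{j\text{ odd}}c_j\mathrm h_j$ in normalized Hermite polynomials, so that $c_1=\gamma$ and $\sum_{j\ge3}c_j^2=\nu$. Standard Gaussians with correlation $\rho$ satisfy $\mathbb E[\mathrm h_j(g)\mathrm h_l(g')]=\rho^j1_{j=l}$. With $Z=\gamma\sum_iw_ia_i^\top$, it follows that
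$$d\,\mathcal L=\|M-Z\|_F^2+\sum_{j\ge3}c_j^2\Big\|\sum_iw_i\otimes a_i^{\otimes j}\Big\|_F^2 .$$

For $j=2l+1$, consider the square matrix
$$T_j=\sum_i\big(U^\top w_i\otimes a_i^{\otimes l}\big)\big(a_i^{\otimes(l+1)}\big)^\top .$$
It has rank at most $d$ and trace $\langle U,Z\rangle/\gamma$. Since $\|U\|\le1$,
$$\Big\|\sum_iw_i\otimes a_i^{\otimes j}\Big\|_F^2\ge\|T_j\|_F^2\ge\frac{(\operatorname{tr}T_j)^2}{d}=\frac{\langle U,Z\rangle^2}{\gamma^2d}.$$
Thus $\mathcal L$ is at least the left side of (7). ∎

## B Proof of Proposition 4.5

Let $\xi_i$ be the eigenvalues of $X$, and put $p_i=\tau/(\xi_i+\tau)$ and $\Delta=\ell(X)-\mathcal L_\star$. Matrix entries refer to a real orthonormal eigenbasis of $X$ at the current time.

**Step 1: basic bounds.** Equation (5) gives $\dot X=X(D-\bar DI)+(D-\bar DI)X$. This preserves $\operatorname{tr}X=d$, so the solution is global. Since $\nabla\ell=-D/(\tau d)$,
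$$-\dot\Delta=\frac{2}{\tau d}\operatorname{tr}\big(X(D-\bar DI)^2\big)=\frac1{\tau d}\sum_{i,j}(\xi_i+\xi_j)(D-\bar DI)_{ij}^2. \tag{8}$$
For almost every $t$, the extreme eigenvalues satisfy
$$\dot\xi_i=2\xi_i(p_i^2F_{ii}-\bar D). \tag{9}$$
As $\bar D\le\kappa^2$, the lower bound on $X$ follows.

By (8), $\frac1d\operatorname{tr}(F(I-P))$ is nondecreasing. It is initially at least $c$. Since $PXP=\tau P(I-P)$, we get $\bar D\ge c\,p_{\min}$. Then (9) gives $\dot\xi_{\max}\le2\xi_{\max}p_{\min}(\kappa^2p_{\min}-c)$, which is negative when $\xi_{\max}$ is large. Hence $X\preceq CI$.

Put $E=MP$ and $Z=M-E=EX/\tau$. We have $\ell(X)=\frac1d\|E\|_F^2+\bar D/\tau$. By Cauchy–Schwarz, $\tau(\langle U,Z\rangle/d)^2\le\bar D/\tau$. Inequality (7) and the convexity of $\ell$ now give
$$\tfrac1d\|E-E_\star\|_F^2\ \le\ \Delta\ \le\ \frac{\langle D,Y-X\rangle}{\tau d}=\frac{\langle Y,D-\bar DI\rangle}{\tau d}. \tag{10}$$
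Finally, (1) and $\sum_j\mu_j\ge d/\kappa^3$ imply $\lambda\ge\tau/((1+\tau)\kappa^3)$.

**Step 2: a matrix entropy.** Let $\Psi=\frac1d\operatorname{tr}(Y\log X)$. In the commuting case this is the usual mirror-descent potential; see Chizat (2022) for a related use. Step 1 gives $\Psi(t)-\Psi(0)\le C$.

Define $w(z)=z\coth(z/2)-2$ and $w_{ij}=w(\log\xi_i-\log\xi_j)$. Note that $0\le w(z)\le|z|$. The divided-difference formula for the derivative of $\log X$ gives
$$\dot\Psi=\frac2d\langle Y,D-\bar DI\rangle+\frac1d\sum_{i,j}w_{ij}Y_{ij}D_{ij}. \tag{11}$$
The first term is at least $2\tau\Delta$ by (10). It remains to bound the second from below.

**Step 3: the non-commuting term.** We claim that, with $c_0=2\lambda^2/\tau$,
$$\sum_{i,j}w_{ij}Y_{ij}F_{ij}\ge c_0\sum_{i,j}w_{ij}Y_{ij}^2. \tag{12}$$
The identities
$$w(z)=\sum_{l\ge1}\frac{4z^2}{z^2+4\pi^2l^2},\qquad \frac{z^2}{z^2+a^2}=\int_0^\infty ae^{-as}(1-\cos sz)\,ds$$
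express $w$ as a positive mixture of the functions $1-\cos sz$. It therefore suffices to prove (12) for each of these.

Let $V=\exp(\mathrm i s\log X)$ and $W=F-c_0Y$. Then
$$2\sum_{i,j}\Big(1-\cos\big(s\log\tfrac{\xi_i}{\xi_j}\big)\Big)Y_{ij}W_{ij}=\operatorname{tr}\big([V,Y]^*[V,W]\big).$$
The map $f\mapsto\tau(\sqrt f/\lambda-1)_+$ is nondecreasing and $(1/c_0)$-Lipschitz. So $Y$ and $W$ are both nondecreasing functions of $F$. In an eigenbasis of $F$, the trace above equals
$$\sum_{a,a'}|V_{aa'}|^2(Y_{aa}-Y_{a'a'})(W_{aa}-W_{a'a'})\ge0 .$$
This proves (12).

Since $F_{ij}=(1+\xi_i/\tau)(1+\xi_j/\tau)D_{ij}$ and $\xi_i\le C$, we have
$$(F-D)_{ij}^2\le C(\xi_i+\xi_j)D_{ij}^2 .$$
Also $w_{ii}=0$, and $w_{ij}\le C(1+t)$ by Step 1. Using (12), completing the square, and then applying (8), we get
$$\frac1d\sum_{i,j}w_{ij}Y_{ij}D_{ij}\ \ge\ -\frac1{4c_0d}\sum_{i\ne j}w_{ij}(F-D)_{ij}^2\ \ge\ C_2(1+t)\dot\Delta .$$
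Because $\dot\Delta\le0$, we may take $C_2\ge4\tau$.

**Step 4: integration.** We have shown that $\dot\Psi\ge2\tau\Delta+C_2(1+t)\dot\Delta$. Put $\mathcal I(t)=\int_0^t\Delta$ and $a=2\tau/C_2\le1/2$. Integration by parts gives
$$(1+t)\,\dot{\mathcal I}\le C+(1-a)\,\mathcal I .$$
Hence $\mathcal I\le C(1+t)^{1-a}$. Substituting back gives $\Delta=\dot{\mathcal I}\le C(1+t)^{-a}$.

**Step 5: the exponential rate.** Suppose that $\mu_n\ge(1+1/\kappa)\lambda$. Compare $\ell(X)=\frac1d\|E\|_F^2+\bar D/\tau$ with (6) and use (10). This gives $|\bar D-\lambda^2|\le C\sqrt\Delta$. So $\bar D\le(1+1/\kappa)\lambda^2$ after a time bounded by a constant.

From then on, (9) shows that $\xi_{\min}$ cannot decrease while it is below a small constant. Thus $X\succeq cI$ for all $t$, and (8) gives
$$-\dot\Delta\ge\tfrac cd\|D-\bar DI\|_F^2 .$$

Since $\mu_n\ge c$ and $\|X\|,\|Y\|\le C$, we have $\|Y-X\|_F\le C\|E-E_\star\|_F\le C\sqrt{d\Delta}$. As $\operatorname{tr}(Y-X)=0$, inequality (10) gives $\Delta\le C\|D-\bar DI\|_F\sqrt{\Delta/d}$. Therefore $\dot\Delta\le-c\Delta$. ∎

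## C Proof of Theorem 4.4

In this appendix, $O(\cdot)$ for matrices refers to the operator norm. All matrices have rank at most $d$, so $|\langle U,V\rangle|/d\le\|U\|\|V\|$.

A *reference path* with bound $\Lambda\ge1$ consists of matrices $A^\circ(t),J^\circ(t),S^\circ(t)$ on $[0,T]$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz. We require $S^\circ\succeq I/\Lambda$, $\|A^\circ\|_F^2=d$ and
$$\dot A^\circ=G^\circ-\tfrac1d\langle G^\circ,A^\circ\rangle A^\circ,\qquad G^\circ=B^{\circ\top}(M-B^\circ J^\circ),\qquad B^\circ=MJ^{\circ\top}(S^\circ)^{-1}.$$

**Lemma C.1 (Tracking).** *Let $A_0=A^\circ(0)$ and $\|M\|,\|B_0\|\le\Lambda$. Run (2) with*
$$G_A=B_k^\top(M\Sigma_k-B_kJ_k),\qquad G_B=MJ_k^\top-B_kS_k .$$
*Put $e_k=\|A_k-A^\circ(t_k)\|$ and $f_k=\|B_k-B^\circ(t_k)\|$. Suppose that, whenever $e_k\le1/\Lambda$,*
$$\|\Sigma_k-I\|+\|J_k-J^\circ(t_k)\|+\|S_k-S^\circ(t_k)\|\le\Lambda(\varepsilon+e_k).$$
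*There are $c,C$ depending only on $\Lambda$ such that the following holds if $\beta\le c$ and $\omega:=\varepsilon+\alpha/\beta\le ce^{-CT}$. For $t_k\le T$, we have $e_k\le Ce^{CT}\omega$, and the iterates and directions have norm at most $C$. For $1\le t_k\le T$, we also have $f_k\le Ce^{CT}\omega$.*

*Proof.* Suppose that $e_j\le1/\Lambda$ and $f_j\le f_0+1$ for all $j\le k$. Then
$$G_A=G^\circ+O(e_k+f_k+\varepsilon),\qquad G_B=-(B_k-B^\circ)S^\circ+O(e_k+\varepsilon),$$
and $r_k=1+\frac\alpha d\langle G_A,A_k\rangle+O(\alpha^2)$. In one step, $A^\circ$ moves by $\alpha\dot A^\circ+O(\alpha^2)$ and $B^\circ$ moves by $O(\alpha)$. Since $\alpha\le\beta\omega$ and $\|I-\beta S^\circ\|\le1-\beta/\Lambda$,
$$e_{k+1}\le e_k+C_3\alpha(e_k+f_k+\omega),\qquad f_{k+1}\le(1-\beta/\Lambda)f_k+C_3\beta(e_k+\omega).$$

Set $\Phi_k=e_k+C_3\Lambda(\alpha/\beta)f_k$. Then $\Phi_0\le C\omega$ and $\Phi_{k+1}\le(1+C\alpha)\Phi_k+C\alpha\omega$. Hence
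$$e_{k+1}\le Ce^{CT}\omega,\qquad f_{k+1}\le(1-\beta/\Lambda)^{k+1}f_0+Ce^{CT}\omega .$$
The assumption on $\omega$ closes the induction. If $t_k\ge1$, then $(1-\beta/\Lambda)^k\le e^{-\beta/(\Lambda\alpha)}\le\Lambda\omega$. ∎

For $u>0$, let $\Gamma(u)=\mathbb E[g\,q(ug)]$ and $V(u)=\mathbb E[q(ug)^2]$. Both are positive. Both are smooth, as one sees by moving $u$ into the Gaussian density.

**Lemma C.2 (Gaussian Moments).** *Let $x\sim\mathcal N(0,I)$, $\|A\|\le\Lambda$ and $\min_i\sigma_i\ge1/\Lambda$. Use the per-channel or per-tensor scale, and put $u_i=\sigma_i/s_i$ and $Q=Q(Ax)$. With constants depending on $q$ and $\Lambda$,*
$$J(A):=\mathbb E[Qx^\top]=\operatorname{Diag}\big(\Gamma(u_i)/u_i\big)A,$$
$$S(A):=\mathbb E[QQ^\top]=JJ^\top+\operatorname{Diag}\big(s_i^2(V(u_i)-\Gamma(u_i)^2)\big)+O\Big(\max_{i\ne j}|(AA^\top)_{ij}|\Big).$$
*For $N\ge d$, the batch averages of $xx^\top$, $Qx^\top$ and $QQ^\top$ are within $C\sqrt{d/N}$ of their means with probability at least $1-2e^{-d}$.*

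*Proof.* The first Hermite coefficients give $J$ and the term $JJ^\top$. Let $(\rho_{ij})$ be the correlation matrix of $Ax$, which has norm at most $p:=\Lambda^4$. Since $q$ is odd, the remaining off-diagonal entries are $O(|\rho_{ij}|^3)$. As $\sum_j\rho_{ij}^2\le p^2$, their absolute row sums are $O(\max_{i\ne j}|\rho_{ij}|)$. This bounds their operator norm.

For concentration we use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if a standard Gaussian family $(g_i)$ has correlation matrix $\preceq pI$, then $\mathbb E\prod_i\phi_i(g_i)\le\prod_i(\mathbb E\phi_i(g_i)^p)^{1/p}$ for nonnegative $\phi_i$. Each $Q_i$ is bounded and centered, so Hoeffding's lemma gives $\mathbb Ee^{\langle v,Q\rangle}\le e^{C\|v\|^2}$.

Thus $(x,Q)$ is a sub-Gaussian vector of dimension at most $2d$. The last claim is the standard sample-covariance bound for such vectors (Vershynin, 2012, Remark 5.40). ∎

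**Lemma C.3 (Incoherence).** *Let $W\succeq0$ be fixed, with $\operatorname{tr}W=d$ and $\|W\|\le\Lambda$. For either kind of rotation, with probability at least $1-d^{-4}$,*
$$\max_{i,j}\big|(RWR^\top-I)_{ij}\big|\le C\Lambda\sqrt{\log d/d}.$$

*Proof.* Let $R$ be Haar, with rows $v_i$. The vectors $v_i$ and $(v_i\pm v_j)/\sqrt2$, $i\ne j$, are uniform on the sphere. The function $v^\top Wv$ has mean 1 and is $2\Lambda$-Lipschitz. Concentration on the sphere and polarization give the bound for each entry.

In the Hadamard case, condition on $\Pi$. Each entry is a quadratic form in $\epsilon$, whose matrix has operator norm at most $\Lambda/d$ and Frobenius norm at most $\Lambda/\sqrt d$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $\Lambda z$ with probability at most $2e^{-cd\min(z,z^2)}$.

That mean is $\sum_aH_{ia}H_{ja}W_{\pi(a)\pi(a)}$, where $\pi$ is uniform. For $i=j$ it equals 1. For $i\ne j$ it equals the average of a random half of the diagonal of $W$, minus 1. Hoeffding's (1963) inequality for sampling without replacement gives a tail bound $2e^{-cdz^2}$ for this term. A union bound over the entries finishes both cases. ∎

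**Proof of the theorem.** Take
$$A^\circ(t)=R\bar A\big(t/(\gamma\tau)\big),\qquad J^\circ=\gamma A^\circ,\qquad S^\circ=\gamma^2A^\circ A^{\circ\top}+\nu I. \tag{13}$$
Direct calculation gives
$$B^\circ=\frac{MPA^{\circ\top}}{\gamma\tau},\qquad M-B^\circ J^\circ=MP,\qquad G^\circ=\frac{A^\circ D}{\gamma\tau}.$$
By Proposition 4.5, this is a reference path whose bound does not depend on $T$.

The condition on $\omega$ forces $T\le d$. Apply Lemma C.3 to $\bar A\bar A^\top$ on a time grid of spacing $1/d$, and use the Lipschitz bound between grid points. With probability at least $1-1/d$, all entries of $A^\circ A^{\circ\top}-I$ are $O(\sqrt{\log d/d})$ throughout $[0,T]$.

Let $\varepsilon=\sqrt{d/N}+\sqrt{\log d/d}$. When $e_k$ is below a small constant, the entries of $A_kA_k^\top-I$ are $O(\varepsilon+e_k)$. So are $\sigma_i-1$ and $s_i-1$. Lemma C.2, applied conditionally on the past, verifies the hypothesis of Lemma C.1 except with probability $2e^{-d}$ per step. This proves (3).

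For the loss, write
$$\mathcal L(A,B)=\tfrac1d\Big(\|M\|_F^2-2\langle M,BJ(A)\rangle+\operatorname{tr}\big(BS(A)B^\top\big)\Big). \tag{14}$$
Replacing $B_k,J(A_k),S(A_k)$ by $B^\circ,J^\circ,S^\circ$ changes this expression by $O(e_k+f_k+\varepsilon)$. The resulting value is $\ell(X(t_k/(\gamma\tau)))$. Proposition 4.5 now gives (4) and the exponential version. ∎

## D Proof of Theorem 4.6

**Lemma D.1.** *Let $\bar A$ be deterministic, with $\|\bar A\|_F^2=d$ and singular values bounded above and below uniformly in $d$. Let $R$ be Haar and use the per-token scale. There are numbers $\gamma_d\to\gamma$ such that $\zeta=Q(R\bar Ax)-\gamma_dR\bar Ax$ satisfies, as $d\to\infty$ and $\chi\to0$,*
$$\mathbb E_R\Big(\|\mathbb E[\zeta\zeta^\top]-\nu I\|_F^2+\|\mathbb E[\zeta x^\top]\|_F^2+\|\mathbb E[\zeta y^\top]\|_F^2\Big)=o(d).$$

*Proof.* We use the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). Let $f=\sum_jf_j$ be the spherical harmonic expansion of $f\in L^2(S^{d-1})$. For a uniform pair of unit vectors $v,v'$ with inner product $\rho$,
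$$\mathbb E[f(v)f(v')]=\sum_j\mathsf P_j(\rho)\|f_j\|_{L^2}^2,\qquad \mathsf P_j(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,Z\big)^j. \tag{15}$$
Here $Z$ is a coordinate of a uniform point on $S^{d-2}$. Two consequences follow:

- For $j\ge2$, $|\mathsf P_j(\rho)|\le\rho^2+1/(d-1)$.
- For $j\ge1$, $\mathsf P_j(0)\le3/(d^2-1)$. Indeed, the odd terms vanish, $\mathsf P_2(0)<0$, and $\mathbb EZ^4=3/(d^2-1)$.

Let $v$ be uniform on the sphere and $t=\sqrt d\,v_1$. Define
$$\gamma_d=\mathbb E[tq(t)],\qquad \psi(t)=q(t)-\gamma_dt,\qquad \nu_d=\mathbb E\psi(t)^2 .$$
Then $\gamma_d\to\gamma$, $\nu_d\to\nu$ and $\mathbb E\psi(t)^4\le C$.

Write $\bar Ax=sz$ with $s\ge0$ and $\|z\|=\sqrt d$. Then $\mathbb Es^2=1$ and $\zeta_i=s\,\psi((Rz)_i)$. Primes denote an independent sample, and $\rho=\langle z,z'\rangle/d$. We have
$$\mathbb E[s^2s'^2\rho^4]=\frac1{d^2}\Big\|\bar A^{\otimes4}\,\mathbb E\frac{x^{\otimes4}}{\|\bar Ax\|^2}\Big\|_F^2\le\frac{C}{d^2}\,\mathbb E\frac{\langle x,x'\rangle^4}{\|\bar Ax\|^2\|\bar Ax'\|^2}\le\frac{C\chi}{d}.$$

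The function $\psi(\sqrt d\,v_1)$ has no harmonics of degree 0 or 1. By (15), the kernel $K(\rho)=\mathbb E_R[\psi((Rz)_1)\psi((Rz')_1)]$ satisfies $|K(\rho)|\le C(\rho^2+1/d)$. Therefore
$$\mathbb E[s^2s'^2K(\rho)^2]=o(1/d). \tag{16}$$

*Cross moments.* Since $\mathbb E\langle y,y'\rangle^2\le\kappa^4d$, Cauchy–Schwarz and (16) give
$$\mathbb E_R\|\mathbb E[\zeta y^\top]\|_F^2=d\,\mathbb E\big[ss'K(\rho)\langle y,y'\rangle\big]=o(d).$$
The same argument applies to $x$.

*Off-diagonal entries.* Apply (15) to $f(v)=\psi(\langle v,z\rangle)\psi(\langle v,z'\rangle)$ and two rows of $R$. These rows are orthogonal and $f_0=K(\rho)$, so
$$\mathbb E_R\big(\mathbb E[\zeta_1\zeta_2]\big)^2\le\mathbb E\big[s^2s'^2(K(\rho)^2+C/d^2)\big]=o(1/d).$$

*Diagonal entries.* The function $\psi(\sqrt d\,v_1)^2-\nu_d$ also has no harmonics of degree 0 or 1. Since $\mathbb E[s^2s'^2\rho^2]=\|\bar A^\top\bar A\|_F^2/d^2\le C/d$,
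$$\mathbb E_R\big(\mathbb E[\zeta_1^2]-\nu_d\big)^2\le C\,\mathbb E\big[s^2s'^2(\rho^2+1/d)\big]\le C/d .$$
Summing over the entries proves the lemma. ∎

**Step 1: a deterministic recursion.** Let $(\bar A_k,\bar B_k)$ follow the recursion of Lemma C.1 from the unrotated checkpoint, with
$$\Sigma_k=I,\qquad J_k=\gamma\bar A_k,\qquad S_k=\gamma^2\bar A_k\bar A_k^\top+\nu I .$$
Apply that lemma with $\varepsilon=0$ to the path (13) with $R=I$. Together with Proposition 4.5, it gives three facts.

- The directions $\bar G_A,\bar G_B$ have norm at most a constant, which we take as $C_1$.
- The expression (14), evaluated at $\bar B_k,J_k,S_k$, is within $Ct_k^{-c}+Ce^{CT}\alpha/\beta$ of $\mathcal L_\star$ for $1\le t_k\le T$.
- After adjusting $c,C$ in the condition on $\alpha$, the singular values of $\bar A_k$ are at least $ce^{-CT}$.

We may also assume $\alpha C_1\le1/2$, so that $r_k\in[1/2,3/2]$ in the capped algorithm. Its iterates then have operator norms bounded independently of $d$, since the number of steps is fixed.

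We prove by induction that
$$\mathbb E_R\|A_k-R\bar A_k\|_F^2+\mathbb E_R\|B_k-\bar B_kR^\top\|_F^2=o(d). \tag{17}$$
The left side is zero for $k=0$. Assume (17) at step $k$.

**Step 2: few rounded values change.** Write $h=R\bar A_kx=sz$ and $\tilde h=A_kx=\tilde s\tilde z$, where $s,\tilde s\ge0$ and $\|z\|=\|\tilde z\|=\sqrt d$. Then
$$\sqrt d\,|\tilde s-s|\le\|\tilde h-h\|,\qquad s\|\tilde z-z\|\le2\|\tilde h-h\| .$$
Fix $\eta>0$. If $q(\tilde z_i)\ne q(z_i)$, then either $z_i$ is within $\eta$ of a jump of $q$, or $|\tilde z_i-z_i|\ge\eta$. Given $x$, the variable $z_i$ has a bounded density under $R$. Hence
$$\mathbb E_R\mathbb E\|Q(\tilde h)-Q(h)\|^2\le C\eta d+C(1+\eta^{-2})\,\mathbb E_R\|A_k-R\bar A_k\|_F^2 .$$
Since $\eta$ is arbitrary, the left side is $o(d)$. Thus $Q(A_kx)$ equals $\gamma h+\zeta$ up to an error of mean squared norm $o(d)$.

**Step 3: the directions agree.** We use $\|\mathbb E[uv^\top]\|_*\le(\mathbb E\|u\|^2\,\mathbb E\|v\|^2)^{1/2}$ and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$. Write $\simeq$ for equality up to $o(d)$ in expected nuclear norm. With $Q=Q(A_kx)$, Step 2 and Lemma D.1 give
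$$\mathbb E[Qx^\top]\simeq RJ_k,\qquad \mathbb E[yQ^\top]\simeq MJ_k^\top R^\top,\qquad \mathbb E[QQ^\top]\simeq RS_kR^\top. \tag{18}$$
Since the iterates are bounded, (17) and (18) imply $G_A\simeq R\bar G_A$ and $G_B\simeq\bar G_BR^\top$.

Capping singular values is the Frobenius projection onto the convex set $\{\|G\|\le C_1\}$. For any $\bar G$ in that set,
$$\|\operatorname{cap}(G)-\bar G\|_F^2\le\langle G-\bar G,\operatorname{cap}(G)-\bar G\rangle\le2C_1\|G-\bar G\|_* .$$
So the capped directions agree with the rotated deterministic ones up to $o(d)$ in expected squared Frobenius norm. The two rescaling factors then differ by $o(1)$ in mean square. This proves (17) at step $k+1$.

Finally,
$$d\,\mathcal L=d\,\mathcal L_0+\|M\|_F^2-2\langle B_k,\mathbb E[yQ^\top]\rangle+\operatorname{tr}\big(B_k\mathbb E[QQ^\top]B_k^\top\big).$$
Substituting (17) and (18) and using Step 1 proves the theorem. ∎

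## E Proof of Theorem 5.1

Constants in this appendix are absolute unless stated otherwise, and $b$ is large.

**The quantizer.** We have
$$\mathbb E(q(g)-g)^2\le\delta^2/4+\mathbb E(|g|-2\sqrt b)_+^2\le\delta^2/4+e^{-2b}\le\delta^2 .$$
Hence $|\gamma-1|\le\delta$ and $\nu\le\delta^2$. Define
$$\mathcal E(u)=\min_a\mathbb E\big(g-a\,q(ug)\big)^2=1-\Gamma(u)^2/V(u).$$

The function $g\mapsto q(ug)$ is constant on intervals of length at least $l=\min\{1,\delta/u\}$. Subdivide these into intervals with lengths in $[l,2l]$. The pieces that meet $[-1,1]$ lie in $[-3,3]$, where the Gaussian density is bounded below. Each contributes at least $cl^2$ times its length to the error. Therefore
$$\mathcal E(u)\ge c\min\{1,\delta/u\}^2. \tag{19}$$
As $\mathcal E(1)=\tau/(1+\tau)$, we conclude that $\tau\asymp\delta^2$.

**The task.** Take $m=n=d$, $\theta=\lceil\delta^3d\rceil/d\in[\delta^3,2\delta^3]$ and $\mu=C_4\delta^{-2}$, with $C_4$ fixed below. Let $M$ be diagonal, with $\theta d$ entries equal to $\mu$ and the others equal to 1. Then
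$$\|M\|_*/d\le2,\qquad \|M\|_F^2/d\asymp1/\delta .$$

**Part (a).** We have $\mathcal L_\star\le\tau(\|M\|_*/d)^2\le C\delta^2$.

**Part (b).** For orthogonal $R$, the coordinates of $Rx$ are independent standard Gaussians and the scale is 1. Thus
$$\min_B\mathcal L(R,B)=\mathcal E(1)\,\|M\|_F^2/d\ge c\delta,\qquad \mathcal L(I,M)=\mathbb E(q(g)-g)^2\,\|M\|_F^2/d\le C\delta .$$

**Part (c).** We construct a diagonal reference path. Let $u_i=1$ on the channels with $M_{ii}=\mu$, and let $u_i=u(t)$ on the others, with $u(0)=1$. Set $s^{-2}=\theta+(1-\theta)u^2$ and
$$A^\circ=s\operatorname{Diag}(u_i),\qquad J^\circ=s\operatorname{Diag}(\Gamma(u_i)),\qquad S^\circ=s^2\operatorname{Diag}(V(u_i)).$$
Then
$$\frac{G^\circ_{ii}}{A^\circ_{ii}}=\frac{M_{ii}^2\,\varphi(u_i)}{s^2},\qquad \varphi(u)=\frac{\Gamma(u)\,\mathcal E(u)}{u\,V(u)} .$$
The reference equation therefore reduces to
$$\frac{d}{dt}\log u=\frac{\varphi(u)-\mu^2\varphi(1)}{s^2}. \tag{20}$$

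For $u\in[\delta,1]$, we have $V(u)\ge\delta^2\Pr(|g|>1/2)\ge\delta^2/4$. Since $\Gamma\le\sqrt V$ and $\mathcal E\le1$, it follows that $\varphi(u)\le2/\delta^2$. By (19), $\varphi(1)\ge c\delta^2$. Choose $C_4$ so that $\mu^2\varphi(1)\ge3/\delta^2$.

On $[\delta,1]$, the right side of (20) is then at most $-\theta/\delta^2\le-\delta$. Hence $u\le1$ always, and $u\le\delta$ for all $t\ge T_b$. The right side is also at least $-\mu^2\varphi(1)$, so $u$ is bounded below on $[0,T]$. We have obtained a reference path whose bound depends only on $b$ and $T$.

The per-tensor scale of $A^\circ$ is $s$, and its rows are orthogonal. If $e_k$ is small, the row norms and scale of $A_k$ are within $e_k$ of their reference values, and its row inner products are $O(e_k)$. Lemma C.2 therefore verifies the hypothesis of Lemma C.1 with $\varepsilon=\sqrt{d/N}$, except with probability $2e^{-d}$ per step.

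For $t\ge T_b$, the reference value of (14) is
$$\theta\mu^2\mathcal E(1)+(1-\theta)\mathcal E(u)\ge c$$
by (19), and the ratio between the two channel sizes is $1/u\ge1/\delta$. When $\beta$, $\alpha/\beta$ and $d/N$ are small enough in terms of $b$ and $T$, Lemma C.1 transfers both bounds to the iterates with a loss of at most a factor of two. ∎
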